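# The hierarchical augmented Lagrangian method: a counterexample and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews, Carpentier and Sathya state that an augmented Lagrangian method with two penalty sequences converges to the solutions of a trilevel closest-feasible problem whenever the ratio of the penalties tends to zero. This statement cannot be proved at full strength, because it is false. For every admissible pair of penalty sequences, we construct a strongly convex problem in three variables on which every run stays away from the solution. We then prove the intended conclusion under two added conditions on the penalties, neither of which can be omitted. The proof rests on one elementary inequality and uses no duality. Under Slater's condition on the high-priority constraints, we also obtain convergence for the penalties of the original experiment.

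## I. INTRODUCTION

Constrained imitation learning fits a policy $u$ to demonstrations under safety requirements that may contradict one another. With a low-priority block $A$ and a high-priority block $B$, the problem reads

$$
\underset{u\in\mathcal D}{\text{minimize}}\ f(u)=\mathcal L(u)+r(u)\quad\text{s.t.}\quad C_A(u)\in\mathcal K_A,\quad C_B(u)\in\mathcal K_B, \tag{1}
$$

where $\mathcal L$ is the imitation loss and $r$ a regularizer.

We work in the convex setting of [1]. The set $\mathcal D$ is closed and convex in a Hilbert space. The function $f:\mathcal D\to\mathbb R$ is convex and lower semicontinuous with bounded sublevel sets, hence bounded below. The sets $\mathcal K_A,\mathcal K_B$ are closed convex cones in Hilbert spaces, and

$$
Z=\{(u,s_A,s_B): u\in\mathcal D,\ s_A\in C_A(u)-\mathcal K_A,\ s_B\in C_B(u)-\mathcal K_B\}
$$

is nonempty, closed and convex.

Put $d_A(u)=\operatorname{dist}(C_A(u),\mathcal K_A)$ and define $d_B$ likewise. Since (1) may be infeasible, the target is the trilevel problem

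$$
\text{minimize } f(u)\quad\text{s.t.}\quad u\in\operatorname{argmin}\{d_A(v): v\in\mathcal D,\ d_B(v)=0\}. \tag{2}
$$

### A. Related Works

Andrews, Carpentier and Sathya [1] introduce the algorithm studied here and claim convergence to the solutions of (2). Their argument refers to the one-penalty theory for convergence of the residuals (their Step 3) and for optimality of the cluster points (their Step 5). Section III shows that both steps can fail with two penalties.

Andrews, Carpentier and Taylor [2], following [3], [4], develop the one-penalty theory through the dual proximal point algorithm. We borrow their plan of combining a summability estimate with near-monotonicity of the residuals, a device classical for proximal methods [5]. Our Steps 2 and 3 are primal, two-block forms of their Proposition 2.2 and Lemma 2.1. No result of [1] or [2] is assumed.

Yamakawa, Yamanaka and Yamashita [6] treat prioritized equality constraints with a different algorithm, which computes constraint shifts from an auxiliary weighted problem. They assume a monotone ratio of weights and Slater's condition for the shifted problem.

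Attouch and Czarnecki [7] study hierarchical gradient flows under a summability condition and a growth restriction on the penalty; see [8] for discrete time. Our two added conditions are modeled on theirs.

### B. Contribution

We disprove the main theorem of [1] (Theorem 1) and give a self-contained proof of a corrected version (Theorem 3). The corrected version has stronger hypotheses on the penalties, and Theorem 1 shows that any repair must involve the problem data. Proposition 5 treats the penalties used in the experiment of [1].

## II. THE HIERARCHICAL IALM AND ITS CONVERGENCE

We number the steps of the inexact augmented Lagrangian method (IALM) from $k=1$. Thus $a_k,b_k,\varepsilon_k$ denote the penalties $\gamma_{A,i},\gamma_{B,i}$ and the tolerance of step $i=k-1$ in [1], and $p=-\lambda$. Set

$$
A_k=\sum_{j\le k}a_j,\qquad B_k=\sum_{j\le k}b_j,\qquad \beta_k=b_k/a_k .
$$

**Algorithm 1 (Hierarchical IALM [1]).** Given $p^0$, for $k=1,2,\dots$ choose $u^k$ minimizing

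$$
\Phi_k(u)=f(u)+\frac{\|\operatorname{Proj}_{\mathcal K_A^\circ}(p_A^{k-1}+a_kC_A(u))\|^2}{2a_k}+\frac{\|\operatorname{Proj}_{\mathcal K_B^\circ}(p_B^{k-1}+b_kC_B(u))\|^2}{2b_k}
$$

over $\mathcal D$ to within $\varepsilon_k$, where $\mathcal K^\circ$ denotes the polar cone. Then set

$$
p_A^k=\operatorname{Proj}_{\mathcal K_A^\circ}(p_A^{k-1}+a_kC_A(u^k)),\qquad p_B^k=\operatorname{Proj}_{\mathcal K_B^\circ}(p_B^{k-1}+b_kC_B(u^k)).
$$

Hypothesis 1 of [1] asks that the penalties have divergent sums and places four upper bounds on the tolerances. Whatever the penalties, these bounds hold for small enough tolerances. We use only the following consequence of its first, fourth and fifth conditions:

$$
A_k\to\infty,\qquad B_k\to\infty,\qquad \sum_k\varepsilon_kA_k/a_k<\infty. \tag{3}
$$

Theorem 2 of [1] asserts that the distance from $u^k$ to the solution set of (2) tends to zero if that hypothesis holds, $\beta_k\to\infty$, block $B$ is feasible, and the constraints have no recession direction. We take the last condition in its usual sense: $Z$ has no recession direction $(h,0,0)$ with $h\ne0$.

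**Theorem 1.** *Let $(a_k),(b_k)$ be positive sequences with divergent sums. There is an instance of (1) with $\mathcal D\subset\mathbb R^3$ compact, $f(u)=3\|u\|^2$, one affine inequality in each block, and block $B$ feasible, that has the following property. The only solution of (2) is $0$, but every run of Algorithm 1 with bounded tolerances satisfies $\liminf_k\|u^k\|\ge1$.*

*Proof.* See Section III. ∎

The repair has two parts. The first excludes erratic penalties.

**Hypothesis 2.** The sequence $(\beta_k)$ is nondecreasing, and there is $c\ge1$ such that $a_k\le c\,a_{k+1}$ and $\beta_k\le c\,B_k/A_k$ for all $k$.

The second ties the penalties to the problem. Given a solution $u^*$ of (2), put $d=d_A(u^*)$ and

$$
\Delta_k=d^2-\inf_{u\in\mathcal D}\big(d_A(u)^2+\beta_kd_B(u)^2\big)\ \ge0. \tag{4}
$$

This is the gain available from violating block $B$ at the price $\beta_k$.

**Theorem 3.** *Assume (3) and Hypothesis 2, and let $u^*$ solve (2).*

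*(i) If $\Delta_k\to0$, then $d_B(u^k)\to0$ and $d_A(u^k)\to d$.*

*(ii) If $\sum_ka_k\Delta_k<\infty$, then in addition $f(u^k)\to f(u^*)$, the iterates are bounded, and all their weak cluster points solve (2). In finite dimension, their distance to the solution set tends to zero.*

*Proof.* See Appendix I. ∎

**Remark 4.** The conditions on $\Delta_k$ can be checked as follows.

(a) In finite dimension, the assumptions of [1] already give a solution of (2) and $\Delta_k\to0$. Indeed, the sets $Z\cap\{\|s\|\le R\}$ are closed and convex without recession directions, hence compact [9, Theorem 8.4]. So (2) is solvable, and $\|s_A\|^2+\beta_k\|s_B\|^2$ attains its minimum on $Z$, which is at most $d^2$. The minimizers are bounded, and their cluster points have $s_B=0$, hence $\|s_A\|\ge d$. Thus $\Delta_k\to0$.

(b) Each problem in (a) therefore admits penalties to which (ii) applies. Take $a_k=2^k$ and let $\beta_k$ increase fast enough that $\Delta_k\le4^{-k}$.

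(c) If (1) is feasible, then $\Delta_k=0$.

(d) Suppose that block $B$ satisfies *Slater's condition*: $C_B(u^\circ)\in\operatorname{int}\mathcal K_B$ for some $u^\circ\in\mathcal D$. Then $\Delta_k=O(1/\beta_k)$ by Step 1 of Appendix II, so $\sum_k a_k^2/b_k<\infty$ suffices in (ii). One may take $a_k=k^{-3/4}$ and $b_k=1$.

The experiment of [1] uses $a_k=5/k$ and $b_k=15$. These miss the last inequality of Hypothesis 2 by a logarithmic factor, so we treat them separately.

**Proposition 5.** *Let $a_k=a/k$ and $b_k=b$ with $a,b>0$. Assume (3), solvability of (2), and Slater's condition for block $B$. Then all conclusions of Theorem 3 hold.*

*Proof.* See Appendix II. ∎

## III. TOY COUNTEREXAMPLES

The examples exploit the familiar fact that a closed convex function, here the optimal value as a function of the residual, can be discontinuous on its domain or nonsmooth in its dual description; see [9, Section 10] for the model case $x^2/y$. Write $u=(x,y,z)$.

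*Proof of Theorem 1.* Let

$$
v^k=\Big(\frac1{\sqrt{1+A_k}},\ \frac1{1+B_k},\ 1\Big),\qquad v^\infty=(0,0,1),\qquad \mathcal D=\operatorname{conv}\{0,v^\infty,v^1,v^2,\dots\}.
$$

Since $v^k\to v^\infty$, the set $\mathcal D\subset[0,1]^3$ is the convex hull of a compact set, and so is compact. Take

$$
C_A(u)=2-x,\qquad C_B(u)=y,\qquad \mathcal K_A=\mathcal K_B=(-\infty,0].
$$

The points of $\mathcal D$ that satisfy block $B$ form the segment $[0,v^\infty]$, on which $d_A=2$. Hence $0$ is the only solution of (2).

On $\mathcal D$ we have $C_A\ge1$ and $C_B\le1$. By induction, for all $u\in\mathcal D$,

$$
[p_A^{k-1}+a_kC_A(u)]_+\ge A_k-|p_A^0|,\qquad [p_B^{k-1}+b_kC_B(u)]_+\le B_k+|p_B^0| .
$$

With $M=20+|p_A^0|+|p_B^0|$, it follows that on $\mathcal D$

$$
\langle\nabla\Phi_k(u),v^k\rangle\le18-\frac{A_k-|p_A^0|}{\sqrt{1+A_k}}+\frac{B_k+|p_B^0|}{1+B_k}\le M-\sqrt{A_k}.
$$

When $u^k=(x_k,y_k,z_k)$ is written as a convex combination of the generators, the origin has weight $1-z_k$. Moving this weight to $v^k$ shows that $u^k+(1-z_k)v^k\in\mathcal D$. The move lowers $\Phi_k$ by at most $\varepsilon_k$, so

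$$
(1-z_k)\big(\sqrt{A_k}-M\big)\le\varepsilon_k .
$$

Therefore $z_k\to1$. ∎

This instance has the form prescribed in [1]. Use constant policies, two samples with zero expert action, so that $\mathcal L=2\|u\|^2$, and $r=\|u\|^2$. All hypotheses of [1, Theorem 2] hold with $a_k=5/k$, $b_k=15$ and $\varepsilon_k=2^{-k}$.

Compactness of $\mathcal D$ excludes recession directions. If the constraint functions alone are required to exclude them, append $\|u\|^2\le4$ to block $B$. Its penalty term vanishes on $\mathcal D$ after finitely many steps, and the proof is unchanged.

Two further examples locate the gaps in the original argument. Both use

$$
\mathcal D=\{(x,y,z):x^2\le yz,\ 0\le y\le1,\ 0\le z\le1\},\qquad f(u)=z.
$$

In each, the listed sequences satisfy the multiplier update, and $u^k$ minimizes $f+\langle p^k,C\rangle$ on $\mathcal D$, where $C=(C_A,C_B)$. This function has the same gradient at $u^k$ as the convex function $\Phi_k$, so the run is exact.

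**Example 6 (Slater's condition is not enough).** Let block $A$ be $2-x+y\le0$ and block $B$ be $x\le0$. Then $(-1,1,1)$ is a Slater point and the solution of (2) is $0$. With $t_k=1/(3k)$, set

$$
u^k=(t_k,t_k^2,1),\quad p^k=(18k^2,\ 18k^2-12k),\quad a_k=\frac{36k-18}{2-t_k+t_k^2},\quad b_k=3k(36k-30).
$$

Since $y-2t_kx\ge-t_k^2z$ on $\mathcal D$,

$$
f+\langle p^k,C\rangle-2p_A^k=z+p_A^k(y-2t_kx)\ge-z\ge-1,
$$

with equality at $u^k$. The penalties satisfy Hypothesis 2, $\beta_k\to\infty$, and the residuals converge correctly, yet $u^k\to(0,0,1)$. This refutes Step 5 of [1]. Lower semicontinuity bounds the limiting objective from below, whereas that step needs a bound from above.

**Example 7 (Hypothesis 2 cannot be omitted).** Let block $A$ be $y-\frac12=0$ and block $B$ be $x=0$. The problem is feasible, so $\Delta_k=0$. Put $t_k=2^{-k}$, with $y_k=\frac14$ for odd $k$ and $y_k=\frac12-k4^{-k}$ for even $k$. Set

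$$
u^k=y_k(-t_k,1,t_k^2),\quad p^k=(t_k^2,2t_k),\quad a_k=\frac{3t_k^2}{1/2-y_k},\quad b_k=\frac2{y_k}.
$$

Up to a constant, $f+\langle p^k,C\rangle$ equals $z+2t_kx+t_k^2y$, which is nonnegative on $\mathcal D$ and zero at $u^k$. Here $4\le b_k\le8$, while $a_k=3/k$ for even $k$ and $a_k=12\cdot4^{-k}$ for odd $k$. The penalties are thus admissible in [1], but $d_A(u^k)=\frac14$ at every odd step. This refutes Step 3 of [1], and also the remark there on feasible problems.

## IV. CONCLUSION

A vanishing ratio of penalties does not make the hierarchical IALM solve the trilevel problem. In finite dimension, adding Hypothesis 2 restores the intended ordering of the two constraint blocks. Minimizing the imitation objective needs more, and summability of $a_k\Delta_k$ is sufficient. We do not claim that these conditions are the weakest possible. For the penalties of the toy-car experiment, the convex theorem holds under Slater's condition and can fail without it.

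## APPENDIX I. PROOF OF THE CORRECTED THEOREM

Write $w=(u,s)$ for points of $Z$, and set

$$
\langle s,t\rangle_k=a_k\langle s_A,t_A\rangle+b_k\langle s_B,t_B\rangle,\qquad |s|_k^2=\langle s,s\rangle_k,\qquad L_k(w)=f(u)+\langle p^k,s\rangle .
$$

Since $\beta_k$ is nondecreasing and $a_{k-1}\le ca_k$, we have $|s|_{k-1}^2\le c|s|_k^2$ and $\Delta_k\le\Delta_{k-1}$. Choose $w^*=(u^*,\bar s)\in Z$ with $\|\bar s_A\|=d$ and $\bar s_B=0$.

**Step 1: the basic inequality.** Define $s^k$ by $p^k=p^{k-1}+(a_ks_A^k,\,b_ks_B^k)$. The point of least norm in $q-\mathcal K$ is $\operatorname{Proj}_{\mathcal K^\circ}q$. Hence, up to a constant, $\Phi_k(u)$ is the minimum of $L_{k-1}(u,s)+\frac12|s|_k^2$ over the $s$ with $(u,s)\in Z$, and for $u=u^k$ it is attained at $s^k$.

Completing the square, $w^k=(u^k,s^k)$ minimizes $L_k(w)+\frac12|s-s^k|_k^2$ on $Z$ to within $\varepsilon_k$. Compare $w^k$ with $w^k+\theta(w-w^k)$, use convexity of $L_k$, and divide by $\theta$:

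$$
L_k(w^k)\le L_k(w)+\frac\theta2|s-s^k|_k^2+\frac{\varepsilon_k}\theta\qquad(w\in Z,\ 0<\theta\le1). \tag{5}
$$

We measure progress by

$$
V_k=\|s_A^k\|^2+\beta_k\|s_B^k\|^2-d^2+2\Delta_k .
$$

By (4), $|s|_k^2\ge a_k(d^2-\Delta_k)$ on $Z$. Apply this at $w^k$, and at the midpoint of $w^k$ and $w^*$. With the parallelogram law, we get

$$
\Delta_k\le V_k,\qquad \|s_A^k-\bar s_A\|^2+\beta_k\|s_B^k\|^2\le2V_k. \tag{6}
$$

**Step 2: $V_k$ is small on average.** In this step and the next, $\theta=1/(2+2c)$ and $k\ge2$. By (5),

$$
E_k=L_k(w^*)-L_k(w^k)+\theta|s^k-\bar s|_k^2+\varepsilon_k/\theta\ \ge0.
$$

Apply (5) at index $k-1$ with $w=w^k$, and use

$$
\tfrac12|s^k-s^{k-1}|_{k-1}^2\le|s^{k-1}-\bar s|_{k-1}^2+c|s^k-\bar s|_k^2 .
$$

This gives $L_{k-1}(w^*)-L_{k-1}(w^k)\le E_{k-1}+c\theta|s^k-\bar s|_k^2$. Since $L_k(w)=L_{k-1}(w)+\langle s^k,s\rangle_k$,

$$
E_k-E_{k-1}-\frac{\varepsilon_k}\theta\le\langle s^k,\bar s-s^k\rangle_k+\frac12|s^k-\bar s|_k^2=\frac{|\bar s|_k^2-|s^k|_k^2}2=a_k\Delta_k-\frac{a_kV_k}2 .
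$$

The tolerances are summable by (3), so

$$
\sum_{j\le k}a_jV_j\le O(1)+2\sum_{j\le k}a_j\Delta_j. \tag{7}
$$

**Step 3: $V_k$ cannot rise quickly.** Add (5) at index $k$ with $w=w^{k-1}$ to (5) at index $k-1$ with $w=w^k$:

$$
\langle s^k,s^k-s^{k-1}\rangle_k\le\tfrac14|s^k-s^{k-1}|_k^2+(\varepsilon_k+\varepsilon_{k-1})/\theta .
$$

The left side equals $\frac12\big(|s^k|_k^2-|s^{k-1}|_k^2+|s^k-s^{k-1}|_k^2\big)$. Thus $|s^k|_k^2\le|s^{k-1}|_k^2+a_ke_k$, where $e_k=2(\varepsilon_k+\varepsilon_{k-1})/(\theta a_k)$. By (3) and $a_{k-1}\le ca_k$, we have $\sum_kA_{k-1}e_k<\infty$. Divide by $a_k$, then use (6) and $2t-1\le t^2$:

$$
V_k\le V_{k-1}+(\beta_k-\beta_{k-1})\|s_B^{k-1}\|^2+e_k\le(\beta_k/\beta_{k-1})^2V_{k-1}+e_k. \tag{8}
$$

**Step 4: convergence of the residuals.** Let $T_k=\sum_{j\le k}a_j(\beta_j/\beta_k)^2\le A_k$. Since $T_k=a_k+(\beta_{k-1}/\beta_k)^2T_{k-1}$, inequality (8) gives

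$$
T_kV_k\le T_{k-1}V_{k-1}+a_kV_k+A_{k-1}e_k. \tag{9}
$$

By Cauchy–Schwarz, $B_k^2\le A_k\beta_k^2T_k$, so $T_k\ge A_k/c^2$. This is the only use of the last inequality of Hypothesis 2.

If $\Delta_k\to0$, then (7) and (9) give $T_kV_k=o(A_k)$. Hence $V_k\to0$, and $s^k\to\bar s$ by (6). Part (i) follows, because $d_B(u^k)\le\|s_B^k\|$ and

$$
d^2-\Delta_k-\beta_k\|s_B^k\|^2\le d_A(u^k)^2\le\|s_A^k\|^2 .
$$

If $\sum a_k\Delta_k<\infty$, then $\sum a_kV_k<\infty$ by (7). Since $A_k\to\infty$ implies $\sum a_k/A_k=\infty$ (Abel–Dini), we have $\liminf A_kV_k=0$. By (9), the nonnegative sequence $T_kV_k$ has summable upward increments, so it converges, necessarily to zero. Hence $A_kV_k\to0$. In particular $\Delta_k\to0$, and (i) applies.

**Step 5: convergence of the objective.** We now use $\sum a_kV_k<\infty$ and $A_kV_k\to0$. Sum the multiplier updates and apply Cauchy–Schwarz and (6):

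$$
\|p_A^k-A_k\bar s_A\|=O(\sqrt{A_k}),\qquad\|p_B^k\|=O(\sqrt{B_k})=O(\sqrt{\beta_kA_k}).
$$

Moreover, by (4) and (6),

$$
2\langle\bar s_A,\bar s_A-s_A^k\rangle=\frac{|s^k-\bar s|_k^2+|\bar s|_k^2-|s^k|_k^2}{a_k}\le2V_k+\Delta_k\le3V_k .
$$

Therefore (5) with $w=w^*$ and $\theta=1$ yields

$$
f(u^k)-f(u^*)\le\langle p^k,\bar s-s^k\rangle+a_kV_k+\varepsilon_k\le\tfrac52A_kV_k+O\big(\sqrt{A_kV_k}\big)+\varepsilon_k\longrightarrow0 .
$$

**Conclusion.** The iterates lie in a sublevel set of $f$, so they are bounded. Let $u$ be a weak cluster point. The set $Z$ is weakly closed, so $(u,\bar s)\in Z$, and $u$ is feasible for (2). By weak lower semicontinuity, $f(u)\le f(u^*)$, so $u$ solves (2). Applying this to a subsequence that attains $\liminf f(u^k)$ shows that $f(u^k)\to f(u^*)$. In finite dimension, a bounded sequence approaches its set of cluster points. ∎

## APPENDIX II. ADDITIONAL DETAILS ON THE TOY-CAR PENALTIES

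We prove Proposition 5 in the notation of Appendix I.

**Step 1: a consequence of Slater's condition.** We use the convex-combination argument of Robinson [10]. There is $\rho>0$ such that $w_t=(u^\circ,C_A(u^\circ),t)\in Z$ whenever $\|t\|\le\rho$. Let $F$ be a convex function of $(u,s_A)$ with finite infimum $m$ on $Z_0=Z\cap\{s_B=0\}$.

Given $w\in Z$ with $s_B\ne0$, take $t=-\rho s_B/\|s_B\|$. Then $(\rho w+\|s_B\|w_t)/(\rho+\|s_B\|)\in Z_0$, so

$$
m\le F(w)+\rho^{-1}\big(F(w_0)-m\big)\|s_B\|. \tag{10}
$$

This also holds if $s_B=0$. For $F=\|s_A\|^2$ it reads $d^2\le\|s_A\|^2+\kappa\|s_B\|$ with a constant $\kappa$. Hence $\Delta_k\le\kappa^2/(4\beta_k)$ for any penalties.

**Step 2: first estimates.** For $a_k=a/k$ and $b_k=b$, we have $\sum a_k\Delta_k<\infty$, $\sum k\varepsilon_k<\infty$ and $T_k\ge a/2$. Appendix I gives $\sum a_kV_k<\infty$ and $T_kV_k\to0$, so $V_k\to0$. Consequently

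$$
s_A^k\to\bar s_A,\qquad\|s_B^k\|=O(k^{-1/2}),\qquad|s^k|_k^2=O(1/k),\qquad\|p_A^k\|=O(\log k).
$$

Apply (5) with $\theta=1$ and $w=w_t$, choosing $t$ so that $\langle p_B^k,t\rangle=-\rho\|p_B^k\|$. As $f$ is bounded below, $(\rho-\|s_B^k\|)\|p_B^k\|\le O(\log k)$. Thus $\|p_B^k\|=O(\log k)$.

**Step 3: a weighted bound on the $B$-residuals.** The function $F_k=f+\langle p_A^k,s_A\rangle+\frac12\|s_A\|^2$ is convex and lower semicontinuous with bounded sublevel sets on $Z_0$. It therefore attains its minimum $m_k$ there, at a point with $A$-residual $\sigma^k$. We have $\|\sigma^k\|\ge d$ and $m_k\ge\inf f-\frac12\|p_A^k\|^2$.

Use (5) with $\theta=1$ at this point, and (10) with $F=F_k$ at $w^k$:

$$
(\tfrac12-a_k)\|\sigma^k\|^2-O(1/k)\le m_k-L_k(w^k)\le\tfrac12\|s_A^k\|^2+O(k^{-1/2}\log^2k).
$$

So $(\sigma^k)$ is bounded, and with $G_k=m_k-L_k(w^k)-d^2/2$,

$$
\|\sigma^k\|^2\le\|s_A^k\|^2+O(k^{-1/3}),\qquad-O(k^{-1/3})\le G_k\le\tfrac12V_k+O(k^{-1/3}). \tag{11}
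$$

Evaluating $F_k$ at the minimizer of $F_{k-1}$ gives $m_k\le m_{k-1}+a_k\langle s_A^k,\sigma^{k-1}\rangle$. Inequality (5) at index $k-1$, with $w=w^k$ and $\theta=k^{-1/3}$, gives

$$
L_k(w^k)\ge L_{k-1}(w^{k-1})+|s^k|_k^2-k^{1/3}\varepsilon_{k-1}-O(k^{-4/3}).
$$

Subtract, and use $2\langle s_A^k,\sigma^{k-1}\rangle\le\|s_A^k\|^2+\|\sigma^{k-1}\|^2$ and (11):

$$
b\|s_B^k\|^2\le G_{k-1}-G_k+\frac{a_k}2\big(\|s_A^{k-1}\|^2-\|s_A^k\|^2\big)+k^{1/3}\varepsilon_{k-1}+O(k^{-4/3}).
$$

Multiply by $A_k=O(\log k)$ and sum over $2\le k\le N$. The $G$-terms give $A_1G_1-A_NG_N+\sum_{k=2}^Na_kG_{k-1}$, which is bounded above by (11). The next terms sum to at most $\frac12a_2A_2\|s_A^1\|^2$, because $a_kA_k$ decreases. The remaining terms are summable. Hence $\sum_kA_k\|s_B^k\|^2<\infty$.

**Conclusion.** Since $\beta_k-\beta_{k-1}=b/a$, the first inequality of (8) gives

$$
A_kV_k\le A_{k-1}V_{k-1}+a_kV_k+(b/a)A_{k-1}\|s_B^{k-1}\|^2+A_{k-1}e_k .
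$$

The last three terms are summable, so $A_kV_k$ converges. Its limit is zero, because $\sum a_kV_k<\infty$ and $\sum a_k/A_k=\infty$. Step 5 and the conclusion of Appendix I now apply unchanged. ∎
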